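# A Polynomial Gap Between Online Coded Caching and the Unrestricted Static Oracle on Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online coded caching with $K$ users and adversarial requests. The benchmark is the unrestricted static oracle, which may use any fixed placement, coded or not, and any delivery. For every constant $C\ge16$ and all large $K$, we construct a system with at most $K$ files, each of at least $K^{7C}$ bits. In it, at every horizon $T\le K^C$, every online policy can be forced to transmit $K^{\Omega(1/\log\log C)}$ times as much as the oracle. With correspondingly longer files, a factor $K^{\Omega(1/\log\log K)}$ persists up to $T=\exp(K^{\Omega(1/\log\log K)})$. For constant $C$ and sufficiently long files, a polynomial gap remains even if the policy has polynomially larger caches. For such files, uncoded placement is also polynomially suboptimal for a known distribution of correlated requests. A factor $K$ is always achievable, up to a sublinear additive term. Our main tool is a fixed placement that, after a short broadcast, acts as if it had been chosen with knowledge of which users would be active.

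## I. Introduction

Content delivery networks relieve their links at busy times by storing files near users beforehand. Maddah-Ali and Niesen [1], [2] showed that on a broadcast link, caches also allow one coded message to serve many users at once.

Much of the later literature asks how far simple schemes are from the information-theoretic optimum, and the usual answer is a constant factor. Uncoded placement is within a factor of about two for worst-case and uniform requests [3]. It is within a constant factor when users draw requests independently from a common distribution [4]. Coded placement can be strictly better [1], [5], [6], but the gains in those works are modest.

When the requests follow no known law, the placement must be learned. For a single cache, online policies achieve $\mathcal O(\sqrt T)$ regret against the best static placement on every request sequence [7], [8]. Online coded caching has been studied with a slowly changing catalog [9] and with unknown popularities [10], [11].

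The closest work is that of Nayak, Reddy and Karamchandani [12], who introduced adversarial regret to coded caching. They first define the natural benchmark, the best static placement with optimal delivery. Since it appears intractable, they replace it by the best member of a class of uncoded placements that is order-optimal in the setting of [4]. Against this class they obtain $\mathcal O(\sqrt T)$ regret. This leaves two questions. How much does the replacement lose? Can some other online policy approach the original benchmark?

### Novelty and Contributions

We show that the loss can be polynomial in the number of users, and that no online policy avoids such a loss within a polynomial number of slots. Theorem 1 gives this lower bound and extends it, with a slowly decaying exponent, far beyond polynomial horizons. Theorem 2 allows the policy larger caches, and Theorem 3 treats uncoded placement with known statistics. All three are worst-case statements, for large $K$, long files, and requests that are correlated across users. The policy may use nonlinear codes, unlimited computation and free cache updates. Theorem 4 gives a polynomial upper bound.

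The difficulty is to let one fixed placement serve superpolynomially many unrelated request profiles at a rate far below the cut-set bound for unpredictable requests. Proposition 1 is the main new step. It lets a cache depend on the current profile, in effect, with no extra memory and little extra transmission.

We borrow several ideas. Splitting each monomial into a useful part and a low-degree remainder goes back to Babai, Gál, Kimmel and Lokam [13], and a similar degree count appears in [14]. We use the set designs of Nisan and Wigderson [15]. That amortization makes arbitrary functions cheap was shown by Potechin [16] for branching programs and by Applebaum and Arkis [17] for secret sharing. Proposition 2(a) adapts the interpolation method of Cook and Mertz [18].

## II. Problem Formulation

A server holds $N$ independent files, each uniform on $\{0,1\}^F$, and reaches $K$ users over a noiseless broadcast link. Each user has a cache of $MF$ bits, where $M$ is a positive integer. Logarithms are to base 2. Every slot $t\in[T]$ has two phases.

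1. **Placement phase.** The caches are filled according to a placement $\mathbf Z=(Z^1,\dots,Z^K)$, where each $Z^j$ is an arbitrary function of the files. The placement is *uncoded* if each $Z^j$ is a subset of the bits of the files.

2. **Delivery phase.** The users announce a request profile $\mathbf r\in[N]^K$. The server broadcasts a word of a prefix-free code. From this word and its own cache, each user must recover its file without error. The profile and the placement functions are public. Let $R(\mathbf Z,\mathbf r)$ be the least possible expected length of the word, divided by $F$.

An online policy $\pi$ chooses $\mathbf Z_t$ from $\mathbf r_1,\dots,\mathbf r_{t-1}$, possibly at random. The cumulative rates of the policy and of the unrestricted static oracle are
$$R^\pi(T)=\sum_{t=1}^T\mathbb E\,R(\mathbf Z_t,\mathbf r_t),\qquad R^{\rm o}(T)=\min_{\mathbf Z}\sum_{t=1}^TR(\mathbf Z,\mathbf r_t).$$
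The regret is their difference. When we say so, the policy has cache size $M'>M$. The oracle always has cache size $M$.

A system has **gap $\rho$ up to horizon $T_0$** if there is a number $\bar R\ge1$ with the following property. For every online policy $\pi$ and every $T\le T_0$, some request sequence gives
$$R^{\rm o}(T)\le \bar RT\qquad\text{and}\qquad R^\pi(T)\ge\rho\bar RT. \tag{1}$$

Section III describes the instances and the oracle's scheme, Section IV states the results, and Section V concludes. All proofs are in the Appendix.

## III. Our Proposed Scheme

The users are divided into $u$ groups, indexed by a set $\mathcal G$. Each group has $N_0$ files of its own, and there is one further file $W_*$. A user is a pair $(z,\tau)$, where $z$ is its group and $\tau$ is its label within the group. There may also be users outside all groups.

A *pattern* $x\in\mathcal X=[n]^k$ makes exactly one user $(z,\tau_z(x))$ of each group *active*. In the profile $\mathbf r(x,a)$, each active user requests file number $a$ of its group, and all other users request $W_*$. The adversary picks a function $f:\mathcal X\to[N_0]$ and presents profiles $\mathbf r(x,f(x))$.

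A policy cannot predict $f$ on a new pattern. The oracle knows $f$, but each of its caches must serve a huge number of patterns. The first proposition shows that the cache of an active user can nevertheless depend, in effect, on $x$.

**Proposition 1.** *Let $H\ge2$ be a power of two, let $q=8H$, and let $l=bH$ for a positive integer $b$. Let $k\le2^H$, $n\le e^{l/18}$ and $\delta=3e^{-l/10^5}$. There are a set $\mathcal G$ of size $u\in[q^l,q^{128l}]$ and maps $\tau_z:\mathcal X\to\mathbb F_q^l$, $z\in\mathcal G$, with the following property.*

*For every finite field $\mathbb F\supseteq\mathbb F_q$, there is a subspace $\mathcal E\subseteq\mathbb F^{\mathcal G}$ of dimension at most $k\delta u$ such that, for any functions $v_{i,\lambda}:\mathcal G\to\mathbb F$ ($i\in[k]$, $\lambda\in[n]$), some function $\Psi:\mathcal G\times\mathbb F_q^l\to\mathbb F$, depending linearly on them, satisfies*
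$$\Big(\Psi(z,\tau_z(x))-\sum_{i=1}^kv_{i,x_i}(z)\Big)_{z\in\mathcal G}\in\mathcal E\qquad\text{for all }x\in\mathcal X. \tag{2}$$

If user $(z,\tau)$ stores $\Psi(z,\tau)$, a broadcast of $k\delta u$ symbols gives all $u$ active users their values $\sum_iv_{i,x_i}(z)$. It remains to recover file number $f(x)$ from sums of this form, using less memory than the $N_0$ files occupy.

Call $(N_0,M)$ *addressable over $\mathbb F$ with block length $d$* if, for every $f:\mathcal X\to[N_0]$, there are linear maps $B_{i,\lambda}:(\mathbb F^d)^{N_0}\to\mathbb F^{Md}$ such that $\sum_iB_{i,x_i}w$ determines $w_{f(x)}$ for all $x$ and all $w=(w_1,\dots,w_{N_0})$.

**Proposition 2.** *Let $\mathbb F$ be a finite field of characteristic two.*

*(a) Let $n$ be a power of two, and suppose that $\Lambda=\log|\mathcal X|$ satisfies $2\le\Lambda\le n$. Let $Q$ be the least power of two with $Q\ge\Lambda^2$. If $\mathbb F\supseteq\mathbb F_Q$ and $|\mathbb F|\ge|\mathcal X|$, then $(4kQ,\,4kQ-1)$ is addressable with some $d\le|\mathcal X|^6$.*

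*(b) For every positive integer $m$, the pair $(m^k,\,km^{k-1})$ is addressable with some finite $d$.*

The oracle combines the two propositions. It cuts every file into blocks of $d$ symbols of $\mathbb F$ and performs steps 1–4 for each block position.

> **Algorithm 1: The oracle's scheme for a given $f$**
>
> *Placement phase*
>
> 1. Let $w_z\in(\mathbb F^d)^{N_0}$ list the current blocks of the files of group $z$. Put $v_{i,\lambda}(z)=B_{i,\lambda}w_z$.
> 2. Apply Proposition 1 to each of the $Md$ coordinates. User $(z,\tau)$ stores $\Psi(z,\tau)\in\mathbb F^{Md}$.
>
> *Delivery phase for the profile $\mathbf r(x,f(x))$*
>
> 3. For each coordinate, broadcast the vector (2), written in a fixed basis of $\mathcal E$.
> 4. The active user of group $z$ subtracts its entry, obtains $\sum_iB_{i,x_i}w_z$, and decodes its block.
> 5. Send uncoded the file $W_*$ and those bits of the requested files that do not fill a block.

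If several patterns give the same profile, the server and the users agree on one of them.

**Proposition 3.** *Take the parameters of Proposition 1, and let $(N_0,M)$ be addressable over $\mathbb F\supseteq\mathbb F_q$ with block length $d$. Let $K\ge uq^l$, $N=uN_0+1$ and $F\ge ud\log|\mathbb F|$. Put $\bar R=2k\delta uM$.*

*(a) For every $f$, Algorithm 1 serves all profiles $\mathbf r(x,f(x))$ at rate at most $\bar R$.*

*(b) Against policies with cache size $M'<N_0$, the system has gap*
$$\rho=\frac{1-M'/N_0}{4k\delta M}$$
*up to horizon $|\mathcal X|/2$.*

## IV. Main Results

Throughout, $c=10^{-11}$. We have not tried to optimize this constant, and the lower bounds are asymptotic in nature.

### 1) Equal cache sizes

**Theorem 1.** *Let $C\ge16$ and $K$ satisfy $\log C\cdot\log\log C\le c\log K$. There are $N\le K$ and $M$ such that, for every $F\ge K^{7C}$, the system has gap*
$$K^{c/\log\log C}$$
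*up to horizon $K^C$.*

**Remark 1.** For constant $C$, the gap is a fixed power of $K$, and files of polynomial length suffice. For large $K$ we may also take $C=K^{c/\log\log K}$. The gap is then at least $K^{c/\log\log K}$, up to a horizon that exceeds $2^{K^{c/\log\log K}}$. The bound also holds in expectation for profiles drawn independently over time from a fixed unknown distribution. Restricting when the policy may switch its placement cannot help the policy.

**Remark 2.** For no constants $A,\beta>0$ can online policies guarantee
$$R^\pi(T)\le K^{o(1)}R^{\rm o}(T)+(NK)^AT^{1-\beta}$$
in all systems. Indeed, take $C\ge\max\{16,(2A+1)/\beta\}$ and $T=\lfloor K^C\rfloor$. For large $K$ the additive term is at most $T$, which contradicts (1). There is no conflict with [12], whose benchmark is restricted.

### 2) Larger caches

**Theorem 2.** *For every $C\ge16$ there is $\varepsilon>0$ such that the following holds for all large $K$. There are $N\le K$ and $M$ such that, for all sufficiently large $F$, the system has gap $K^{c/\log\log C}$ up to horizon $K^C$, even against policies with cache size $K^\varepsilon M$.*

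The same instances separate coded from uncoded placement when there is nothing to learn.

**Theorem 3.** *There is $\varepsilon>0$ such that, for all large $K$, there are $N\le K$, $M$, $\bar R\ge1$ and a distribution of request profiles with the following properties for all sufficiently large $F$. A linear scheme with cache size $M$ has expected rate at most $\bar R$. Every uncoded placement with cache size $K^\varepsilon M$ has expected rate at least $K^\varepsilon\bar R$ under any delivery.*

**Remark 3.** The benchmark of [12] uses uncoded placement. On a long sequence drawn from the distribution of Theorem 3, it is therefore polynomially worse than the unrestricted oracle.

### 3) An upper bound

**Theorem 4.** *For all $N,K,M,F,T$, some online policy satisfies $R^\pi(T)\le K\,R^{\rm o}(T)+K\sqrt{2MT}$ on every request sequence.*

Thus, if the additive term must be polynomial in $N$ and $K$ and of order $T^{1-\beta}$ for a fixed $\beta\in(0,1/2]$, the best possible multiplicative factor is $K^{\Theta(1)}$.

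## V. Conclusions and Future Work

Against the unrestricted static oracle, online coded caching can lose a polynomial factor on every polynomial horizon, given long enough files. It can lose an almost polynomial factor for far longer. The reason is that a coded placement can encode an arbitrary table of future requests.

We have not determined the best exponent of $K$. We also do not know whether the factor $\log\log C$ in Theorem 1 is necessary. Theorem 2 covers only polynomial horizons and needs very long files, and both restrictions may be removable. Finally, it would be useful to know how much correlation between users is needed for an unbounded gap.

## Appendix

We use Hoeffding's inequality in the following form. For a sum of $l$ independent variables, each in an interval of length $\Delta$, a deviation from the mean of at least $s$ in a given direction has probability at most $\exp(-2s^2/(l\Delta^2))$. The degree of a polynomial is its total degree.

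### A. Proof of Proposition 1

We first construct $k$ directions in a vector space, and polynomials that have high degree along one direction and low degree along all the others.

**Lemma 1.** *There are a coordinate space $\mathcal G$ over $\mathbb F_q$ of dimension between $l$ and $128l$, injective linear maps $\iota_1,\dots,\iota_k:\mathbb F_q^l\to\mathcal G$, and polynomials $\phi_{i,s}$ on $\mathcal G$ ($i\in[k]$, $s\in[l]$) with the following properties. For every $z_0\in\mathcal G$, as polynomials in $y=(y_1,\dots,y_l)$:*

*(i) $\phi_{i,s}(z_0+\iota_iy)-y_s^H$ has degree less than $H$;*

*(ii) $\phi_{i',s}(z_0+\iota_iy)$ has degree at most $H/2$ for $i'\ne i$.*

*Proof.* It suffices to treat $l=H$, since we can then take $b$ copies on disjoint sets of variables.

Choose words $\omega_1,\dots,\omega_k\in[64]^{2H-1}$, any two of which agree in at most $H/2$ places. A greedy choice works, because each word excludes at most a fraction $2^{2H}64^{-H/2}=2^{-H}$ of all words, and $k\le2^H$.

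Take distinct $\theta_1,\dots,\theta_{2H-1}\in\mathbb F_q$, and put $L_j(y)=\sum_{s=1}^H\theta_j^{s-1}y_s$. Any $H$ of these linear forms are independent. Let $\mathcal G$ have coordinates $z_{j,\kappa}$, with $j\in[2H-1]$ and $\kappa\in[64]$. Let $\iota_iy$ have entry $L_j(y)$ at position $(j,\omega_i(j))$ for each $j$, and zero elsewhere. This map is injective.

The products $L_J=\prod_{j\in J}L_j$ with $|J|=H$ are a basis of the forms of degree $H$ in $y$. This classical fact (cf. [19]) has a short proof. The $H-1$ forms outside $J$ vanish at a common nonzero point. At that point $L_J\ne0$ and every other product vanishes. Hence the products are independent, and their number $\binom{2H-1}{H}$ equals the dimension of the space.

Write $y_s^H=\sum_Jc_{s,J}L_J(y)$, and define
$$\phi_{i,s}(z)=\sum_Jc_{s,J}\prod_{j\in J}z_{j,\omega_i(j)}.$$
The part of $\phi_{i,s}(z_0+\iota_iy)$ of degree $H$ is $\sum_Jc_{s,J}L_J(y)=y_s^H$, which gives (i). In a term of $\phi_{i',s}(z_0+\iota_iy)$, only the factors with $\omega_{i'}(j)=\omega_i(j)$ depend on $y$, which gives (ii). ∎

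*Proof of Proposition 1.* Choose codewords $\mathrm{enc}(\lambda)\in\{0,1\}^l$, $\lambda\in[n]$, at pairwise distance greater than $l/3$. A greedy choice works, since a ball of radius $l/3$ contains at most a fraction $e^{-l/18}$ of the cube. Define
$$\tau_z(x)_s=\sum_{i=1}^k\mathrm{enc}(x_i)_s\,\phi_{i,s}(z),\qquad s\in[l].$$

For each $i$, we construct $\Psi_i$ and a subspace $\mathcal E_i$ of dimension at most $\delta u$ that contains $(\Psi_i(z,\tau_z(x))-v_{i,x_i}(z))_z$ for all $x$. Then $\Psi=\sum_i\Psi_i$ and $\mathcal E=\sum_i\mathcal E_i$ satisfy (2).

Fix $i$. The cosets of the image of $\iota_i$ partition $\mathcal G$, so it suffices to work on one coset $\{z_0+\iota_iy\}$ and find a subspace of dimension at most $\delta q^l$. Write $\phi_s(y)$, $v_\lambda(y)$ and $\tau(y)$ for the restrictions of $\phi_{i,s}$, $v_{i,\lambda}$ and $\tau_z(x)$ to this coset. By Lemma 1(ii),
$$\tau(y)_s=\mathrm{enc}(x_i)_s\,\phi_s(y)+\psi_s(y),\qquad\deg\psi_s\le H/2, \tag{3}$$
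where $\psi_s$ depends on $x$.

*Step 1: a basis.* Write each $\alpha\in\{0,\dots,q-1\}^l$ as $\alpha=\beta+H\gamma$, with $0\le\beta_s<H$ and $0\le\gamma_s\le7$. Put $|\alpha|=\sum_s\alpha_s$ and
$$e_\alpha=\prod_sy_s^{\beta_s}\phi_s^{\gamma_s}.$$
By Lemma 1(i), $e_\alpha$ is $y^\alpha$ plus terms of degree less than $|\alpha|$. The monomials $y^\alpha$ are a basis of the functions $\mathbb F_q^l\to\mathbb F$, and reduction by $y_s^q=y_s$ never raises the degree. So the $e_\alpha$ are a basis as well. Expand $v_\lambda=\sum_\alpha\hat v_\lambda(\alpha)e_\alpha$.

Let $D_\pm=(q-1)l/2\pm ql/384$ and $I_\alpha=\{s:\gamma_s\ge1\}$. Call $\alpha$ *good* if $|\alpha|\le D_+$ and $|I_\alpha|\ge5l/6$, and *bad* otherwise. Let $\mathcal E'$ be spanned by the $e_\alpha$ with $\alpha$ bad, together with all polynomials of degree at most $D_-$.

For uniformly random $\alpha$, each of the events $|\alpha|>D_+$ and $|\alpha|\le D_-$ has probability at most $e^{-2l/384^2}\le e^{-l/10^5}$. Each $\gamma_s$ is zero with probability $1/8$, so $|I_\alpha|<5l/6$ has probability at most $e^{-l/288}$. Hence $\dim\mathcal E'\le\delta q^l$.

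*Step 2: the stored function.* For good $\alpha$ and $\mu\in\{0,1\}^{I_\alpha}$, define
$$e_{\alpha,\mu}(y,\tau)=y^\beta\prod_{s\in I_\alpha}\phi_s(y)^{\gamma_s-1}\prod_{s:\,\mu_s=1}\tau_s\prod_{s:\,\mu_s=0}\big(\phi_s(y)-\tau_s\big).$$
For every $\tau\in\mathbb F_q^l$ we have $\sum_\mu e_{\alpha,\mu}(y,\tau)=e_\alpha(y)$. Let $\mathrm{dec}_\alpha(\mu)\in[n]$ be a symbol whose codeword is nearest to $\mu$ on the coordinates $I_\alpha$. Set
$$\Psi_i(y,\tau)=\sum_{\alpha\text{ good}}\ \sum_\mu\hat v_{\mathrm{dec}_\alpha(\mu)}(\alpha)\,e_{\alpha,\mu}(y,\tau).$$
This is linear in the $v_\lambda$ and does not depend on $x$.

*Step 3: the error.* For every $x$,
$$\Psi_i(y,\tau(y))-v_{x_i}(y)=\sum_{\alpha\text{ good}}\sum_\mu\big(\hat v_{\mathrm{dec}_\alpha(\mu)}(\alpha)-\hat v_{x_i}(\alpha)\big)e_{\alpha,\mu}(y,\tau(y))-\sum_{\alpha\text{ bad}}\hat v_{x_i}(\alpha)e_\alpha(y).$$
The last sum lies in $\mathcal E'$. In the first sum, only the terms with $\mathrm{dec}_\alpha(\mu)\ne x_i$ survive.

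Consider such a term. Distinct codewords differ in more than $l/3-l/6=l/6$ coordinates of $I_\alpha$. Since the decoded codeword is at least as close to $\mu$ as $\mathrm{enc}(x_i)$ is, $\mu$ differs from $\mathrm{enc}(x_i)$ in more than $l/12$ of these coordinates.

At each such coordinate, (3) shows that the chosen factor, $\tau_s$ or $\phi_s-\tau_s$, equals $\pm\psi_s$ and has degree at most $H/2$. At the other coordinates, the chosen factor has degree at most $H$. Therefore
$$\deg e_{\alpha,\mu}(y,\tau(y))\le|\alpha|-\frac H2\cdot\frac l{12}\le D_+-\frac{ql}{192}=D_-.$$
So every term lies in $\mathcal E'$. ∎

### B. Proof of Proposition 2

Call a matrix $B(x)$ *additive* if it has the form $\sum_iB_{i,x_i}$. For part (a), we need a square additive matrix that is singular exactly on a prescribed set.

**Lemma 2.** *Under the assumptions of Proposition 2(a), there is $d\le|\mathcal X|^6$ with the following property. For every $\chi:\mathcal X\to\{0,1\}$, there is an additive square matrix $B_\chi(x)$ of order $2kQd$ whose kernel has dimension $0$ if $\chi(x)=1$, and dimension $d$ if $\chi(x)=0$.*

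*Proof.* Write each symbol $x_i$ with $\lceil\log n/\log\Lambda\rceil$ digits in base $\Lambda$, and identify the digit values with distinct elements of $\mathbb F_Q$. This maps $x$ injectively to a vector $\bar x\in\mathbb F_Q^D$, where $D\le\Lambda$ and $D\log\Lambda\le2\Lambda$. Put $d=Q^D$. Since $Q\le\Lambda^3$, we have $d\le|\mathcal X|^6$.

Interpolate $\chi$ by a polynomial in $\bar x$ of degree at most $D(\Lambda-1)\le Q-1$. Homogenize it to a form $p(h_0,h)$ of degree $Q-1$, so that $p(1,\bar x)=\chi(x)$. The sum of $h_0^j$ over $h_0\in\mathbb F_Q$ is $0$ for $0\le j<Q-1$ and is $1$ for $j=Q-1$. Hence
$$\sum_{h_0\in\mathbb F_Q}p(h_0,h+h_0\bar x)=p(1,\bar x)=\chi(x)\qquad\text{for all }h\in\mathbb F_Q^D. \tag{4}$$

Let $V$ be the space of functions $\mathbb F_Q\times\mathbb F_Q^D\to\mathbb F$, which has dimension $Qd$. Let $E\subset V$ consist of the functions that do not depend on $h_0$. Let $E'\subset V$ consist of those whose sum over $h_0$ is zero for every $h$. These subspaces have dimensions $d$ and $Qd-d$.

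For $v\in\mathbb F_Q^D$, define $(\sigma_vy)(h_0,h)=y(h_0,h+h_0v)$. Then $\sigma_v\sigma_{v'}=\sigma_{v+v'}$, and $\sigma_v^2$ is the identity. Regard $p$ as a multiplication operator on $V$. The operator $\sigma_{\bar x}\,p\,\sigma_{\bar x}$ multiplies by $p(h_0,h+h_0\bar x)$. By (4), it maps $y\in E$ into $E'$ if and only if $\chi(x)y=0$.

Write $\bar x=\sum_i\bar x^{(i)}$, where $\bar x^{(i)}$ keeps only the digits of $x_i$. Put $P_i=P_{k+i}=\sigma_{\bar x^{(i)}}$ for $i\in[k]$, except that $P_{k+1}=\sigma_{\bar x^{(1)}}\,p$. Then $P_{2k}\cdots P_1=\sigma_{\bar x}\,p\,\sigma_{\bar x}$. Define
$$B_\chi(x):E\times V^{2k-1}\times E'\to V^{2k},\qquad(y_0,\dots,y_{2k})\mapsto(y_j-P_jy_{j-1})_{j=1}^{2k}.$$
Both spaces have dimension $2kQd$. Each output component depends on only one symbol of $x$, so the map is additive. A kernel vector is determined by $y_0\in E$, subject only to $\sigma_{\bar x}\,p\,\sigma_{\bar x}y_0\in E'$. This gives the stated dimensions. ∎

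*Proof of (a).* Split the $4kQ$ files into two equal halves. Let $\chi(x)=1$ if file $f(x)$ is in the first half, and $\chi(x)=0$ otherwise. Apply $B_\chi(x)$ to the first half and $B_{1-\chi}(x)$ to the second half.

The resulting additive square matrix $B'(x)$ is invertible on the half that contains file $f(x)$. Thus $B'(x)w$ determines $w_{f(x)}$. Moreover, the image of $B'(x)$ has codimension exactly $d$ for every $x$.

A vector space over $\mathbb F$ is not a union of $|\mathbb F|$ or fewer proper subspaces. Since $|\mathbb F|\ge|\mathcal X|$, we can choose, one vector at a time, a $d$-dimensional subspace that meets each of these images only in zero. Compose $B'(x)$ with the quotient map by this subspace. The result is additive, has the same kernel, and has $(4kQ-1)d$ rows. ∎

*Proof of (b).* Index the files by $a\in[m]^k$. Introduce variables $\xi_{i,\lambda,j}$ for $i<k$, $\lambda\in[n]$ and $j\in[m]$. Let $V$ be the polynomial ring over $\mathbb F$ in these variables, modulo their squares, and put $d=\dim V$. We regard each block $w_a$ as an element of $V$.

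In characteristic two, the partial derivatives $\partial_{i,\lambda,j}$ are well defined on $V$. Each has commutator $1$ with multiplication by its own variable, and commutes with the other variables and with all derivatives. For $i<k$, let $P_{i,\lambda,j}$ be multiplication by $\xi_{i,\lambda,j}$. Let
$$P_{k,\lambda,j}=\sum_{x':\,x'_k=\lambda,\ f(x')_k=j}\ \prod_{i<k}\partial_{i,\,x'_i,\,f(x')_i}.$$

Taking the commutator with $P_{i,x_i,a_i}$ deletes the factor $\partial_{i,x_i,a_i}$ from the terms that contain it, and annihilates the other terms. Consequently,
$$[\cdots[[P_{k,x_k,a_k},P_{1,x_1,a_1}],P_{2,x_2,a_2}],\dots,P_{k-1,x_{k-1},a_{k-1}}]$$
is the identity if $a=f(x)$, and is zero otherwise. Applying this operator to $w_a$ and summing over $a$ therefore gives $w_{f(x)}$.

Expand the commutator into products, each of which contains each of the $k$ operators once. If the rightmost operator of a product is $P_{i,x_i,a_i}$, then no other factor depends on $a_i$. The sum over $a$ for this product is thus determined by the vectors
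$$\sum_{a_i\in[m]}P_{i,x_i,a_i}w_a,$$
one for each value of the other $k-1$ coordinates of $a$. Over all $i$, there are $km^{k-1}$ such vectors. Each depends on only one symbol of $x$, so together they form an additive map. ∎

### C. Proof of Proposition 3

*(a)* Each user stores $Md$ symbols for every block of $d$ symbols, so the cache constraint holds. By (2) and addressability, every active user decodes its file.

Step 3 has rate at most $k\delta uM$. In step 5, the file $W_*$ costs $1$, and the leftover bits cost at most $ud\log|\mathbb F|/F\le1$. Since $\delta u\ge\delta q^l\ge2$, the total rate is at most $\bar R$.

*(b)* Fix any placement $\mathbf Z$ with cache size $M'$, and any pattern $x$. The caches of the $u$ active users, together with the $N_0$ messages for the profiles $\mathbf r(x,a)$, determine all $uN_0$ group files. The entropy of a prefix-free message is at most its expected length. This gives the cut-set bound
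$$\frac1{N_0}\sum_{a=1}^{N_0}R(\mathbf Z,\mathbf r(x,a))\ge u\Big(1-\frac{M'}{N_0}\Big). \tag{5}$$

Now draw $f$ uniformly at random, draw $x_1,\dots,x_T$ independently and uniformly from $\mathcal X$, and let $\mathbf r_t=\mathbf r(x_t,f(x_t))$. Condition on $x_1,\dots,x_t$, on $f(x_1),\dots,f(x_{t-1})$, and on the randomness of the policy. This fixes $\mathbf Z_t$. If $x_t$ has not occurred before, then $f(x_t)$ is still uniform, and (5) bounds the expected rate in slot $t$.

For $T\le|\mathcal X|/2$, each $x_t$ is new with probability at least $1/2$. The expected cumulative rate of the policy is therefore at least
$$\tfrac12Tu(1-M'/N_0)=\rho\bar RT.$$
Some fixed $f$ attains this expectation, and so does some fixed sequence of patterns. On that sequence, part (a) gives $R^{\rm o}(T)\le\bar RT$. ∎

### D. Proof of Theorem 1

**Lemma 3.** *Let $C\ge16$ and $\log C\cdot\log\log C\le c\log K$. The parameters of Proposition 1 can be chosen so that $n$ is a power of two and:*

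1. *$uq^l\le K$;*
2. *$l\ge10^8$ and $2^{l/10^5}\ge K^{c/\log\log C}$;*
3. *$2^{l/14}\le n\le2^{l/13}$;*
4. *$k\le2^{l/10^7}$ and $k\le16000\,C\log\log C$;*
5. *$2K^C\le|\mathcal X|\le2K^{C+1}$.*

*Proof.* Let $H$ be the least power of two with $H\ge\max\{32,2\log C\}$. Then $H\le8\log C$ and $\log q\le4\log\log C$.

Let $b$ be the largest integer with $q^{129bH}\le K$. This gives item 1. The hypothesis on $K$ gives $b\ge10^7$, so $l\ge10^8$. By maximality of $b$,
$$\log K\le258\,l\log q\le1032\,l\log\log C,$$
which gives item 2.

Take $n=2^{\lfloor l/13\rfloor}$. This satisfies item 3 and $n\le e^{l/18}$. Let $k$ be the least integer with $n^k\ge2K^C$. Since $n\le K$, item 5 follows. Also,
$$k\le1+\frac{14(C\log K+1)}{l}\le4000\,C\log q.$$
We have $C\le2^{H/2}$, and $4000\log(8H)\le2^{H/2}$ for $H\ge32$. Hence $k\le2^H=2^{l/b}$. This is the condition required in Proposition 1, and item 4 follows. ∎

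*Proof of Theorem 1.* Use these parameters. Here $\Lambda=k\log n\le kl\le n$, so Proposition 2(a) applies. Take the field with $\log|\mathbb F|=\Lambda\log q\log Q$, which contains both $\mathbb F_q$ and $\mathbb F_Q$ and has at least $|\mathcal X|$ elements. Put
$$N_0=4kQ\le8k^3l^2,\qquad M=M'=N_0-1.$$
Since $N_0<q^l$, we have $N=uN_0+1\le K$. Furthermore,
$$ud\log|\mathbb F|\le K\,(2K^{C+1})^6K^3\le K^{7C}.$$

Proposition 3 therefore applies to every $F\ge K^{7C}$. Up to horizon $|\mathcal X|/2\ge K^C$, it gives the gap
$$\rho\ge\frac1{4k\delta N_0^2}\ge\frac{e^{l/10^5}}{768\,k^7l^4}\ge2^{l/10^5}\ge K^{c/\log\log C}.$$
The third inequality uses $k\le2^{l/10^7}$ and $l\ge10^8$. ∎

### E. Proof of Theorem 2

Fix $C$, let $K$ grow, and use the parameters of Lemma 3. Then $k$ is bounded and $l=\Omega(\log K)$, with constants depending on $C$. Apply Proposition 2(b) over $\mathbb F_q$ with
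$$m=\lfloor2^{l/(10^6k)}\rfloor,\qquad N_0=m^k\le2^{l/10^6},\qquad M=km^{k-1}.$$
Again $N=uN_0+1\le K$.

For a suitable $\varepsilon=\varepsilon(C)>0$ and all large $K$, we have $m/(2k)\ge K^\varepsilon$. Thus $M'=K^\varepsilon M\le N_0/2$. For all sufficiently large $F$, Proposition 3 gives, up to horizon $K^C$, the gap
$$\rho\ge\frac1{8k\delta M}\ge\frac{e^{l/10^5}}{24kN_0}\ge2^{l/10^5}\ge K^{c/\log\log C}. \tag{6}$$
∎

### F. Proof of Theorem 3

Take the system of Appendix E with $C=16$, and decrease $\varepsilon$ so that $\varepsilon\le c/2$. Let $U_x$ be the set of active users in pattern $x$, and let $x$ be uniform on $\mathcal X$.

We claim that some $f$ satisfies
$$\Pr_x[f(x)=a,\ J\cap U_x=\emptyset]\ \ge\ \frac1{N_0}\Big(\Pr_x[J\cap U_x=\emptyset]-\frac14\Big) \tag{7}$$
for every set $J$ of users and every $a\in[N_0]$. For uniformly random $f$, Hoeffding's inequality shows that a given pair $(J,a)$ violates (7) with probability at most
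$$\exp\big(-|\mathcal X|/(8N_0^2)\big)\le\exp(-K^{14}/8).$$
There are at most $2^KK$ pairs, so the claim holds for large $K$.

Fix such an $f$, and use the distribution of $\mathbf r(x,f(x))$. Algorithm 1 is linear and has rate at most $\bar R=2k\delta uM$.

Now consider an uncoded placement with cache size $M'=K^\varepsilon M\le N_0/2$. The message and the active caches determine the files requested by the active users. Hence the expected message length is at least the number of bits of these files that no active user stores.

A bit of a group's file number $a$, stored by the set $J$ of users, is counted with the probability on the left of (7). Sum (7) over all $uN_0F$ bits of the group files. In every pattern, the active users together store at most $uM'F$ of these bits. The expected rate is therefore at least
$$\frac{uN_0-uM'}{N_0}-\frac u4\ \ge\ \frac u4=\frac{\bar R}{8k\delta M}\ \ge\ K^{c/2}\bar R,$$
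where the last step is (6). ∎

### G. Proof of Theorem 4

Let $\mathcal P=\{\xi\in[0,1]^N:\sum_a\xi_a\le M\}$, which has Euclidean diameter at most $\sqrt{2M}$. Each user $j$ runs projected online gradient ascent on $\mathcal P$ with rewards $\xi_{r_t^j}$, as in [7]. The gradients have norm one, so with step size $\sqrt{2M/T}$ the regret against every fixed point of $\mathcal P$ is at most $\sqrt{2MT}$.

In each slot, the user stores a random set of at most $M$ whole files whose inclusion probabilities are given by its current iterate. Such a set exists because the vertices of $\mathcal P$ are integral. The server sends all missed files uncoded.

Let $\mathbf Z$ be the oracle's placement, let $W_a$ denote file $a$, and put $\xi^j_a=I(W_a;Z^j)/F$. Since the files are independent, $\xi^j\in\mathcal P$. User $j$ can decode its file, so $R(\mathbf Z,\mathbf r_t)\ge1-\xi^j_{r_t^j}$ in every slot. The expected number of misses of user $j$ is therefore at most $R^{\rm o}(T)+\sqrt{2MT}$. Summing over the $K$ users proves the theorem. ∎
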